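\documentclass[a4paper, 10pt]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cKi}{\mathcal{K}_\infty}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\Rnn}{\mathbb{R}_{\geq 0}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\ba}{\bar{\alpha}}

\title{\LARGE \bf
A short proof of the converse theorem for stage cost design in infinite horizon discrete-time optimal control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stage costs with a uniformly bounded infinite horizon cost can be designed from an asymptotic controllability property. Fiedler and Trimpe proved the converse: if the state penalty is of class $\cKi$ and the cost bound is met by trajectories that remain in the set of initial states, then the system is uniformly asymptotically controllable with a uniform bound on the accumulated input penalty. We prove this theorem at full strength with one scalar recursion and one averaging step. The proof needs no value function, optimal input or comparison lemma. It gives the $\cKL$ bound in closed form, and the input it constructs still satisfies the original cost bound.
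\end{abstract}

\section{INTRODUCTION} \label{sec.intro}
Stability guarantees in infinite horizon optimal control and model predictive control (MPC) commonly rest on cost controllability, that is, on a bound for the achievable total cost in terms of the size of the initial state. A stage cost with this property can be built from uniform asymptotic controllability \cite[Section~4.1]{GP17}. Fiedler and Trimpe \cite{FT22} weakened the assumptions of this construction and showed that, under a controlled invariance condition, the weakened assumptions are also necessary \cite[Theorem~3]{FT22}. This converse theorem is the difficult half of their equivalence. The obstacle is uniformity: a trajectory of bounded cost converges, but it may make a large excursion arbitrarily late.

The proof in \cite{FT22} has five steps. It joins inputs first in pairs and then in an infinite chain governed by two sequences of tolerances. The resulting settling times are smoothed, inverted and passed to a $\cKL$ construction from the literature. The other established route uses the optimal value function as a Lyapunov function \cite[Section~4.3]{GP17}, \cite{PBND17}. It relies on the Bellman equation, on optimal inputs or near-optimal substitutes (see, e.g., \cite{MNGPT25}), and on a comparison lemma such as \cite[Lemma~4.3]{JW02}.

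Here we give a proof that needs none of these tools. We follow a plan of bounded cost and switch to a new one whenever the cost bound at the current state is smaller than the remaining budget. The budget never increases, so a single visit to a small state rules out all later large excursions, and averaging supplies such a visit.

Both ingredients have precedents. Keeping a shifted input sequence unless a cheaper one is available is the warm start principle of suboptimal MPC \cite{SMR99}, \cite{ABRR17}. Locating a small state by means of a bounded sum is standard in summability criteria \cite{TNLP10}, and it occurs in Step~2 of the proof in \cite{FT22}. Our contribution is to combine the two so that the remaining machinery becomes unnecessary.

\textbf{Outline} Sections \ref{sec.prelim} and \ref{sec.conditions} fix the notation and the controllability notions. Section \ref{sec.stagecosts} covers the direction from controllability to stage costs, which is included to make the equivalence self-contained. Section \ref{sec.converse} contains the main proof and can be read without Section \ref{sec.stagecosts}. Section \ref{sec.conclusion} closes the paper.

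\section{PRELIMINARIES} \label{sec.prelim}
The setting is that of \cite{FT22}. Let $X$ and $U$ be nonempty sets, let $f: X\times U\to X$, and consider
\begin{equation} \label{eq.sys}
x_+=f(x,u).
\end{equation}
We write $U^\infty$ for the set of input sequences indexed by $n=0,1,\ldots$, and $\phi(n;x,u)$ for the state at time $n$ when $u\in U^\infty$ is applied from $x$. The sizes of states and inputs are measured by arbitrary functions $\sigma:X\to\Rnn$ and $\rho:U\to\Rnn$. A stage cost $\ell:X\times U\to\Rnn$ gives rise to the total cost
\begin{equation*}
J_\infty(x,u\mid\ell)=\sum_{n=0}^\infty \ell(\phi(n;x,u),u(n))\in[0,\infty].
\end{equation*}

A function $\Rnn\to\Rnn$ belongs to $\cKi$ if it is continuous, strictly increasing, unbounded and zero at zero. This class is closed under inversion, composition and positive linear combinations. A continuous function $\beta:\Rnn\times\Rnn\to\Rnn$ belongs to $\cKL$ if $\beta(\cdot,t)\in\cKi$ for every $t\geq0$ and $\beta(s,\cdot)$ decreases strictly to zero for every $s>0$. Inequalities between functions are meant pointwise, and $[a]_+=\max\{a,0\}$.

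\section{CONTROLLABILITY CONDITIONS} \label{sec.conditions}
Fix a set $\bX\subseteq X$. An input $u\in U^\infty$ is called \emph{admissible} for $x$ if $\phi(n;x,u)\in\bX$ for all $n\geq0$. The next two notions are taken from \cite{FT22}.

\begin{definition}
System \eqref{eq.sys} is \emph{uniformly asymptotically controllable with uniformly bounded generalized energy controls} (\textbf{UACwUBgEC}) on $\bX$ if, for some $\beta\in\cKL$ and $\eta,\gamma\in\cKi$, every $x\in\bX$ has an input $u_x\in U^\infty$ with
\begin{align}
\sigma(\phi(n;x,u_x))&\leq\beta(\sigma(x),n)\quad\forall n\geq0, \label{eq.state}\\
\sum_{n=0}^\infty\eta\big(\rho(u_x(n))\big)&\leq\gamma(\sigma(x)). \label{eq.energy}
\end{align}
\end{definition}

Since its terms are nonnegative, \eqref{eq.energy} is equivalent to the same bound on all partial sums.

\begin{definition}
System \eqref{eq.sys} is \emph{uniformly cost controllable} (\textbf{UCC}) on $\bX$ for the stage cost $\ell$ and the bound $\ba\in\cKi$ if every $x\in\bX$ has an input $u_x\in U^\infty$ with
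\begin{equation} \label{eq.cost}
J_\infty(x,u_x\mid\ell)\leq\ba(\sigma(x)).
\end{equation}
\end{definition}

We say that either property holds \emph{with admissible inputs} if each $u_x$ can be chosen admissible for $x$. For $\bX=X$ this is no restriction.

\section{FROM ASYMPTOTIC CONTROLLABILITY TO STAGE COSTS} \label{sec.stagecosts}
This direction only requires making a $\cKL$ function summable. The following fact is known, being a consequence of Sontag's $\cKL$ lemma \cite{Sontag98}. We prove it directly with the truncations familiar from Yoshizawa's method for converse Lyapunov theorems, cf.\ \cite{MW19}.

\begin{lemma} \label{lem.sum}
For each $\beta\in\cKL$ there are $p,\delta\in\cKi$ with
\begin{equation} \label{eq.summable}
\sum_{n=0}^\infty p(\beta(s,n))\leq\delta(s)\quad\forall s\geq0.
\end{equation}
\end{lemma}
\begin{proof}
For integers $k\geq1$ let $F_k(s)=\sum_{n\geq0}[\beta(s,n)-1/k]_+$. On an interval $[0,R]$ this is a finite sum, because $\beta(R,n)\to0$. Hence $F_k$ is continuous, nondecreasing and zero at zero. Put $a_k=2^{-k}/(1+F_k(k))$ and
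\begin{equation*}
p(s)=\sum_{k\geq1}a_k[s-1/k]_+,\quad \delta(s)=s+\sum_{k\geq1}a_kF_k(s).
\end{equation*}
For $s\leq R\leq k$, the $k$th terms are at most $2^{-k}R$ and $2^{-k}$, respectively. Both series therefore converge uniformly on bounded intervals, and $\delta\in\cKi$. The $k$th term of $p$ is strictly increasing and unbounded on $[1/k,\infty)$, so $p\in\cKi$ as well. Exchanging the two nonnegative sums shows that the left side of \eqref{eq.summable} equals $\delta(s)-s$.
\end{proof}

\begin{theorem} \label{thm.direct}
Let $\beta\in\cKL$, $\gamma\in\cKi$ and $\eta:\Rnn\to\Rnn$, and suppose that every $x\in\bX$ has an input $u_x$ satisfying \eqref{eq.state} and \eqref{eq.energy}. Let $p,\delta\in\cKi$ satisfy \eqref{eq.summable}, and let $q\in\cKi$ and $r:\Rnn\to\Rnn$ satisfy $q\leq C_qp$ and $r\leq C_r\eta$ with constants $C_q,C_r>0$. Then the same inputs satisfy \eqref{eq.cost} for
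\begin{equation*}
\ell(x,u)=q(\sigma(x))+r(\rho(u)),\qquad \ba=C_q\delta+C_r\gamma.
\end{equation*}
\end{theorem}
\begin{proof}
By \eqref{eq.state} and \eqref{eq.summable}, the state penalties sum to at most $C_q\delta(\sigma(x))$. By \eqref{eq.energy}, the input penalties sum to at most $C_r\gamma(\sigma(x))$.
\end{proof}

\begin{remark}
This contains \cite[Theorem~1]{FT22}. One may always take $q=p$ and $r=\eta$, so $r$ can be chosen positive definite or of class $\cKi$ whenever $\eta$ is. If $\beta(s,n)\leq\gamma_2(\theta^n\gamma_1(s))$ with $\gamma_1,\gamma_2\in\cKi$ and $\theta\in(0,1)$, then $p=\gamma_2^{-1}$ and $\delta=\gamma_1/(1-\theta)$ satisfy \eqref{eq.summable}, which gives the explicit bound stated there.
\end{remark}

\section{THE CONVERSE THEOREM} \label{sec.converse}
We now turn to the main result. Its last two sentences are \cite[Theorem~3]{FT22}, with explicit choices of $\beta$, $\eta$ and $\gamma$.

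\begin{theorem} \label{thm.converse}
Let $q,\ba\in\cKi$, and let $\ell$ be a stage cost with $\ell(x,u)\geq q(\sigma(x))$ for all $(x,u)$. Suppose that every $x\in\bX$ has an admissible input of total cost at most $\ba(\sigma(x))$. Then every $x\in\bX$ has an admissible input $u_x$ that satisfies both \eqref{eq.cost} and \eqref{eq.state}, where $\beta\in\cKL$ is given by
\begin{equation} \label{eq.beta}
\beta(s,t)=\big(q^{-1}\circ\ba\circ q^{-1}\big)\!\left(\frac{\ba(s)}{t+1}\right).
\end{equation}
If $\ell(x,u)=q(\sigma(x))+r(\rho(u))$ for some $r:\Rnn\to\Rnn$, then $u_x$ also satisfies \eqref{eq.energy} with $\eta=r$ and $\gamma=\ba$. If moreover $r\in\cKi$, the system is UACwUBgEC on $\bX$.
\end{theorem}
\begin{proof}
Call $c\geq0$ a \emph{budget} for a state $y$ if $y$ has an admissible input of total cost at most $c$. By assumption, $\ba(\sigma(y))$ is a budget for every $y\in\bX$.

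\textbf{Construction} Start from $x_0=x$ and $c_0=\ba(\sigma(x))$. Given a budget $c_n$ for $x_n$, choose an input $v$ that is admissible for $x_n$ and costs at most $c_n$. Set $u_x(n)=v(0)$, $\ell_n=\ell(x_n,v(0))$, $x_{n+1}=f(x_n,v(0))\in\bX$ and
\begin{equation} \label{eq.budget}
c_{n+1}=\min\big\{c_n-\ell_n,\ \ba(\sigma(x_{n+1}))\big\}.
\end{equation}
Both entries of the minimum are budgets for $x_{n+1}$, the first because of the shifted input $v(\cdot+1)$ and the second by assumption. So the recursion continues indefinitely and defines an admissible input $u_x$ with $\phi(n;x,u_x)=x_n$.

\textbf{Estimate} By construction, for all $n\geq0$,
\begin{equation} \label{eq.chain}
q(\sigma(x_n))\leq\ell_n\leq c_n-c_{n+1}\leq c_n\leq\ba(\sigma(x_n)).
\end{equation}
Thus $(c_n)$ is nonincreasing and $\ell_0+\dots+\ell_n\leq c_0$ for all $n$, which proves \eqref{eq.cost}. Given $n$, some $k\leq n$ therefore has $q(\sigma(x_k))\leq\ell_k\leq c_0/(n+1)$, and so
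\begin{equation*}
q(\sigma(x_n))\leq c_n\leq c_k\leq\ba(\sigma(x_k))\leq(\ba\circ q^{-1})\Big(\frac{c_0}{n+1}\Big).
\end{equation*}
Applying $q^{-1}$ gives \eqref{eq.state}. The function \eqref{eq.beta} is in $\cKL$ because $\ba$ and $q^{-1}\circ\ba\circ q^{-1}$ are in $\cKi$. Finally, if $\ell(x,u)=q(\sigma(x))+r(\rho(u))$, then $r(\rho(u_x(n)))\leq\ell_n$, and \eqref{eq.energy} follows from \eqref{eq.cost}.
\end{proof}

Together with Lemma \ref{lem.sum} and Theorem \ref{thm.direct}, this yields the following equivalence. The case $\bX=X$ is \cite[Corollary~1]{FT22}.

\begin{corollary}
System \eqref{eq.sys} is UACwUBgEC on $\bX$ with admissible inputs if and only if it is UCC on $\bX$ with admissible inputs for some stage cost $\ell(x,u)=q(\sigma(x))+r(\rho(u))$ with $q,r\in\cKi$.
\end{corollary}

\begin{remark}
\emph{1)} The construction in \cite{FT22} leads to the energy bound $\gamma=2\ba+\ba\circ q^{-1}\circ\ba$, because each restart is charged anew. In \eqref{eq.budget} a restart can only lower the budget, which is why $\gamma=\ba$ suffices.

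\emph{2)} The inequalities \eqref{eq.chain} are those of a Lyapunov function, but they are needed along one trajectory only. A value function would require an infimum over all admissible inputs, which need not be attained here. One would then have to allow an error such as $q(\sigma(x))/2$ in the Bellman equation and treat separately the states with $\sigma(x)=0$, where that tolerance vanishes. In \eqref{eq.budget} the minimum is over two numbers, so neither issue arises.

\emph{3)} If $\ba\leq Cq$ for some $C>1$, then \eqref{eq.chain} gives $\ell_n\geq c_n/C$. The same input then satisfies the geometric bound $q(\sigma(x_n))\leq(1-1/C)^n\ba(\sigma(x))$.
\end{remark}

\begin{remark}
Admissibility cannot be dropped from the hypothesis of Theorem \ref{thm.converse}. Let $X$ consist of the integer pairs $(k,j)$ with $k\geq1$ and $j\geq0$, and let $f((k,j),u)=(k,j+1)$. Set $\sigma(k,j)=1$ for $j\in\{0,k\}$ and $\sigma(k,j)=0$ otherwise, and take $\ell(x,u)=\sigma(x)$ and $\bX=\{(k,0):k\geq1\}$. Every trajectory from $x\in\bX$ costs $2\sigma(x)$. However, \eqref{eq.state} would force $\beta(1,k)\geq1$ for all $k$.
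\end{remark}

\section{CONCLUSION} \label{sec.conclusion}
The converse theorem of \cite{FT22} follows from the budget recursion \eqref{eq.budget} and an averaging step. Under the hypotheses of that theorem, the argument also provides the formula \eqref{eq.beta} and preserves both the cost bound and the state constraint. It uses the lower bound $\ell(x,u)\geq q(\sigma(x))$ at every time step. A natural next question is whether an equally short argument exists when this bound is replaced by a detectability condition as in \cite{PBND17}.

\end{document}
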